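# Signal-by-signal rates for the center of symmetry and the period in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the center of symmetry, or the period, of an unknown square integrable signal observed in Gaussian white noise. In each model we construct one estimator whose quadratic risk at each signal is bounded by an explicit functional. This functional records how each octave of the signal concentrates its energy in frequency or in space. For the center of symmetry, the bound holds at every noise level $\varepsilon$ and has a matching lower bound, up to constant factors in the risk and in $\varepsilon$. For jumps, cusps and lacunary series it improves the rates of Castillo and Cator by a power of $\varepsilon$. An unknown step function, for example, is located to within $\varepsilon^2\sqrt{\log(1/\varepsilon)}$, whereas no periodogram can beat $\varepsilon^{3/2}$. In both models we deduce the exact minimax rates on a two-parameter scale of classes which includes theirs. We also bound the minimax risk over general product classes, from both sides, in terms of the error probabilities for detecting each octave.

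## 1 Introduction and main results

**The models.** Let $f$ be a real 1-periodic function, square integrable over a period, and let $W$ be a Brownian motion. In the *translation model*, $f$ is even and the data are

$$dY(t)=f(t-\theta)\,dt+\varepsilon\,dW(t),\qquad |t|\le 1/2. \tag{1.1}$$

In the *period model*, no symmetry is required and the data are

$$dX(t)=f(t/\theta)\,dt+dW(t),\qquad |t|\le T/2. \tag{1.2}$$

In (1.2) we put $\varepsilon=T^{-1/2}$. In both cases the goal is to estimate $\theta$ without knowing $f$. We write

$$l_\varepsilon=\log(1/\varepsilon),\qquad f_k=\sqrt2\int_0^1f(t)e^{-2\pi ikt}dt,\qquad \mathcal F(\rho,L)=\{f:\ |f_1|\ge\rho,\ \|f\|\le L\}.$$

**Context.** For smooth signals the rates are $\varepsilon$ and $T^{-3/2}$, and weighted periodograms are efficient, even to second order [12, 9, 8, 4]. A recent Bayesian treatment is [16]. A known irregular signal can be located faster, for instance at rate $\varepsilon^2$ if it has a jump [14].

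The closest earlier work is that of Castillo and Cator [5], who treat unknown irregular signals. For $0<\alpha<1$ they introduce the class

$$S_\alpha(K_0,M)=\Big\{f\in\mathcal F(\rho,L):\ \sum_{k=1}^Kk^2|f_k|^2\ge MK^{2-2\alpha}\ \text{ for all }K\ge K_0\Big\}.$$

Their Theorem 1.2 concerns a cumulated periodogram whose cut-off is chosen from $\alpha$. With probability tending to one, its error in (1.1) is at most

$$l_\varepsilon^{1/\alpha}\,\varepsilon^{\max\{3/(1+2\alpha),\ 4/(1+4\alpha)\}}. \tag{1.3}$$

Their Theorem 1.4 is the analogue for (1.2), under an additional Sobolev condition. Their lower bound is $\varepsilon^{5/(1+4\alpha)}$, and they conjecture that the periodogram can be outperformed. The same possibility is raised in [6].

A single exponent does not describe the difficulty of a given signal. A step function and a Brownian-like path both have $\alpha=1/2$, but they will turn out to have very different rates. We therefore look for a bound attached to each signal. Wang and Gao [20] take this point of view in i.i.d. location models, under shape constraints on the density.

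**Main results.** Theorem 1.1 replaces (1.3) by a bound for every signal, attained without knowledge of its regularity. Theorem 1.2 shows that this bound is optimal in the translation model. Theorem 1.3 derives exact minimax rates, and Proposition 1.4 shows that periodograms lose a power of $\varepsilon$ on simple signals. Theorem 1.5 states the underlying reduction of estimation to detection.

### 1.1 Octaves and their information

We work under the following assumptions.

**(T)** In the translation model, $\theta\in\Theta=[-\theta_0,\theta_0]$ with $1/8\le\theta_0<1/4$. In the period model, $\theta\in\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$.

**(F)** In the period model, $f\in\mathcal F(\rho,L)$ and $T\ge T_0(\Theta,\rho,L)$.

The condition $\theta_0\ge1/8$ is needed only for the non-asymptotic lower bounds. Positive constants $c,C$ may change from line to line. They depend on $\Theta$, on $\rho,L$ in the period model, and on the numerical parameters in Theorem 1.3 and Proposition 1.4 when these are concerned. The risk is

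$$\mathcal E_\varepsilon(\hat\theta,f)=\sup_{\theta\in\Theta}\mathbf E_{\theta,f}(\hat\theta-\theta)^2\ \text{ in (1.1)},\qquad \mathcal E_\varepsilon(\hat\theta,f)=T^2\sup_{\theta\in\Theta}\mathbf E_{\theta,f}(\hat\theta-\theta)^2\ \text{ in (1.2)}.$$

For $j\ge0$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$. The $j$-th *octave* of $f$ is $f^{(j)}=(f_k)_{k\in I_j}$. It lies in the real Euclidean space $\mathbb H_j$, equal to $\mathbb R^{I_j}$ in (1.1) and to $\mathbb C^{I_j}$ in (1.2). An octave supported on $\{2^j\}$ is called a *pure tone*.

For $z\in\mathbb C^{I_j}$ and an integer $1\le s\le2^j$, the largest energy carried by $s$ frequencies, or by a set of length $s2^{-j}$, is

$$Q(z,s)=\max\Big\{\max_{\#S\le s}\sum_{k\in S}|z_k|^2,\ \max_{E\subset[0,1],\ |E|\le s2^{-j}}\int_E\Big|\sum_{k\in I_j}z_ke^{2\pi ikt}\Big|^2dt\Big\}. \tag{1.4}$$

We define the *information* of the $j$-th octave by

$$u_j(f,\varepsilon)=\max_{1\le s\le2^j}\psi_{j,s}\big(Q(f^{(j)},s)/\varepsilon^2\big),\qquad \psi_{j,s}(q)=\frac{q^2}{q+2^je^{-q/s}}. \tag{1.5}$$

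The ratio $\psi_{j,s}(q)/q$ increases with $q$ and decreases with $j$ and $s$. In particular,

$$u_j(f,\lambda\varepsilon)\le\lambda^{-2}u_j(f,\varepsilon)\qquad(\lambda\ge1). \tag{1.6}$$

Finally, for a nonnegative sequence $u=(u_j)_{j\ge0}$, put

$$\Lambda_m(u)=\sum_{j\le m}4^{j-m}u_j,\qquad R(u)=\sup_{m\ge0}4^{-m}e^{-\Lambda_m(u)}.$$

One may read $\Lambda_m$ as the evidence available against an error of size $2^{-m}$.

### 1.2 An upper bound for every signal

**Theorem 1.1.** *In each model there is an estimator $\hat\theta$ such that*

$$\mathcal E_\varepsilon(\hat\theta,f)\le C\,R\big(u(f,C\varepsilon)\big).$$

*In the translation model this holds for every even $f\in L^2[0,1]$ and every $\varepsilon>0$, and the construction uses only $\varepsilon$ and $\Theta$. In the period model it holds under* **(F)**, *and the construction also uses $\rho$.*

### 1.3 A matching lower bound

For even $f$, let $\mathcal M(f)$ be the set of even $g$ with the same mean value as $f$ and such that

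$$\|g^{(j)}\|=\|f^{(j)}\|,\qquad Q(g^{(j)},s)\ge Q(f^{(j)},s)\qquad\text{for all }j,s.$$

An oracle that knows $\mathcal M(f)$ knows the energy of every octave, and knows that each octave is at least as concentrated as that of $f$.

**Theorem 1.2.** *In the translation model, for every even $f\in L^2[0,1]$ and every $\varepsilon>0$,*

$$\inf_{\tilde\theta}\sup_{g\in\mathcal M(f)}\mathcal E_\varepsilon(\tilde\theta,g)\ge c\,R\big(u(f,c\varepsilon)\big).$$

*Consequently the estimator of Theorem 1.1 satisfies*

$$\mathcal E_\varepsilon(\hat\theta,f)\le C\inf_{\tilde\theta}\sup_{g\in\mathcal M(f)}\mathcal E_{C\varepsilon}(\tilde\theta,g).$$

Up to these constants, $\hat\theta$ is thus minimax simultaneously over all classes that are unions of sets $\mathcal M(f)$.

### 1.4 Semiparametric rates

For $0<\alpha<1$ and $0\le d\le1$, put $s_j=\lceil2^{jd}\rceil$ and

$$S^d_\alpha(M)=\Big\{f\in\mathcal F(\rho,L):\ \sum_{j\le m}4^jQ(f^{(j)},s_j)\ge M4^{m(1-\alpha)}\ \text{ for all }m\ge0\Big\}.$$

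The parameter $d$ acts as the dimension of the set of frequencies or positions that carries the irregularity. The case $d=1$ is that of [5]. Indeed $Q(z,2^j)=\|z\|^2$, and grouping frequencies into octaves gives

$$S^1_\alpha(16M)\subset S_\alpha(K_0,M)\subset S_\alpha^1(M')$$

for some $M'=M'(K_0,M,\rho)>0$. Define

$$r_{\alpha,1}=\begin{cases}\varepsilon^{4/(1+4\alpha)}&\alpha<1/4,\\ \varepsilon^2l_\varepsilon^{-1/2}&\alpha=1/4,\\ \varepsilon^{3/(1+2\alpha)}&\alpha>1/4,\end{cases}\qquad r_{\alpha,d}=\min\Big\{r_{\alpha,1},\ \varepsilon\,(\varepsilon^2l_\varepsilon)^{\frac{1-\alpha}{2\alpha+d}}\Big\}\quad(d<1).$$

**Theorem 1.3.** *In both models, for all $\alpha,d,M$ and all small $\varepsilon$, the estimator of Theorem 1.1 satisfies*

$$\sup_{f\in S_\alpha^d(M)}\mathcal E_\varepsilon(\hat\theta,f)\le C\,r_{\alpha,d}^2.$$

*If $L^2\ge\max(M,\rho^2)/(1-4^{-\alpha})$, every estimator has maximal risk at least $c\,r_{\alpha,d}^2$ on this class.*

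For $d=1$, this removes from the results of [5] the logarithmic loss, the knowledge of $\alpha$ and the Sobolev condition. It also closes the gap with their lower bound: no power of $\varepsilon$ can be gained uniformly on $S_\alpha(K_0,M)$. For $d<1$, a power of $\varepsilon$ is gained over (1.3) exactly when $\alpha\ge1/4$ or $d<2/(3-4\alpha)$.

For $d=0$ the rate is $\varepsilon^{1/\alpha}l_\varepsilon^{(1-\alpha)/(2\alpha)}$. This is within a logarithmic factor of the rate $\varepsilon^{1/\alpha}$ for a known signal. The case $d=0$ includes the series $\sum_j2^{-j\alpha}\cos(2\pi k_jt)$ with unknown $k_j\in I_j$. By Lemma 4.3, it also includes every $f\in\mathcal F(\rho,L)$ that has a jump ($\alpha=1/2$) or a singularity $|t-t_0|^{\alpha-1/2}$ ($\alpha\neq1/2$), whatever $f$ does elsewhere. For a jump the rates are $\varepsilon^2\sqrt{l_\varepsilon}$ and $T^{-2}\sqrt{\log T}$, against $\varepsilon^{3/2}$ and $T^{-7/4}$ up to logarithms in [5].

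Periodograms cannot achieve this gain. Let $y_k=\sqrt2\int e^{-2\pi ikt}dY(t)$.

**Proposition 1.4.** *In the translation model, let $|f_k|\le Dk^{-1/2-\alpha}$ for all $k\ge1$, with $0<\alpha<1$. For small $\varepsilon$, every estimator $\tilde\theta$ that is a function of $(y_k^2)_{k\ge1}$ satisfies $\mathcal E_\varepsilon(\tilde\theta,f)\ge c\,r_{\alpha,1}^2$.*

This covers the maximizers of $\sum_kh_k\{\operatorname{Re}(e^{2\pi ik\tau}y_k)\}^2$, even if the weights are computed from the $|y_k|$ or chosen with knowledge of $f$. So the conjecture of [5] does hold signal by signal, for instance at every even step function with $f_1\ne0$.

### 1.5 Estimation and detection

Let $\mathcal A_j\subset\mathbb H_j$ be arbitrary nonempty compact sets with $\mathcal A_j=-\mathcal A_j$ and $\sum_j\max_{a\in\mathcal A_j}\|a\|^2<\infty$. Let $\mathcal G$ be the class of signals with mean zero and $f^{(j)}\in\mathcal A_j$ for all $j$. In the period model, assume $\mathcal G\subset\mathcal F(\rho,L)$. With $\xi$ standard Gaussian in $\mathbb H_j$, the detection exponent of the $j$-th octave is

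$$t_j(\varepsilon)=-\log\inf_{0\le\varphi\le1}\Big\{\mathbf E\varphi(\varepsilon\xi)+\sup_{a\in\mathcal A_j}\mathbf E\big(1-\varphi(a+\varepsilon\xi)\big)\Big\}.$$

**Theorem 1.5.** *There is $C$, independent of the sets $\mathcal A_j$, such that in both models, with $\underline t=t(C\varepsilon)/C$ and $\overline t=Ct(\varepsilon/C)$,*

$$C^{-1}\sup_{m\ge0}4^{-m}\exp\Big(-\Lambda_m(\overline t)-\sum_{j>m}\overline t_j\Big)\le\inf_{\tilde\theta}\sup_{f\in\mathcal G}\mathcal E_\varepsilon(\tilde\theta,f)\le C\,R(\underline t).$$

*In the translation model, if every $\mathcal A_j$ contains a pure tone, the left side can be replaced by $C^{-1}R(\overline t)$.*

The two sides also have the same form whenever $\sum_{j>m}\overline t_j\lesssim1+\Lambda_m(\overline t)$ for all $m$, for instance when the exponents decrease geometrically.

### 1.6 Discussion and perspectives

Several ingredients are borrowed. The passage from dense to sparse behavior in (1.5), and thresholded energy statistics, come from minimax detection [17, 1, 10]. Data-driven weights are used blockwise in [8], and on dyadic scales with a hold-out sample in [20]. Locating a phase through successively doubled frequencies recalls Kitaev's procedure [15]. Our lower bounds compare two mixtures, as do those of [5]. The main new step is Lemma 2.3, which turns any even convex Lipschitz statistic that detects an octave into a test for the direction of a shift.

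We do not determine sharp constants, and Theorem 1.2 is proved for the translation model only. The lower bounds of Theorems 1.2 and 1.3 use signals concentrated in frequency, so they do not show that the logarithm is necessary on a smaller class such as step functions. Finally, our estimator uses an octave only after reaching its scale. The two sides of Theorem 1.5 can therefore differ for classes with long spectral gaps and no pure tones.

## 2 Proofs: upper bounds

A standard Gaussian vector $Z$ in $\mathbb C^n$ has independent $\mathcal N(0,1)$ real and imaginary parts. We use three standard facts.

**(G1)** If $G$ is 1-Lipschitz, then $\mathbf Ee^{\lambda(G(Z)-\mathbf EG(Z))}\le e^{\lambda^2/2}$ for real $\lambda$ [3, Chap. 5]. Hence $\operatorname{Var}G(Z)\le1$, the mean and the median differ by at most 1, and $\mathbf Ee^{(G(Z)-\mathbf EG(Z))^2/4}\le\sqrt2$.

**(G2)** If $\mathbf P,\mathbf P'$ are Gaussian shifts with unit noise whose means are at distance at most 1, then $\mathbf P'(E)\le2\mathbf P(E)^{1/2}$ for every event $E$. This follows from the Cauchy–Schwarz inequality.

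**(G3)** An observation $U=\mu+Z$ can be *split*. If $Z'$ is an auxiliary standard Gaussian vector, then $(U\pm Z')/\sqrt2$ are independent, with mean $\mu/\sqrt2$ and unit noise.

Our estimators use auxiliary noise. Averaging over it at the end gives non-randomized estimators with no larger risk. Whenever an octave $j$ is fixed, we write $n=2^j$.

### 2.1 From detection to the sign of a shift

A *detector* is a convex, even, 1-Lipschitz function $F:\mathbb C^{I_j}\to\mathbb R$. Its *response* is

$$\Phi(z)=\mathbf EF(z+Z)-\mathbf EF(Z).$$

The response is convex, even and 1-Lipschitz, and $\Phi(0)=0$. Thus $0\le\Phi(z)\le\|z\|$, and $\Phi(\lambda z)\le|\lambda|\Phi(z)$ for $\lambda\in[-1,1]$.

**Proposition 2.1.** *There is a universal $\kappa\in(0,1]$ with the following property. For any detectors $(F_j)_{j\ge0}$ there is, in each model, an estimator such that for all $f$,*

$$\mathcal E_\varepsilon(\hat\theta,f)\le C\,R(c\phi^2),\qquad\text{where }\phi_j=\Phi_j(\kappa f^{(j)}/\varepsilon).$$

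*The constants do not depend on the detectors.*

The proof occupies Sections 2.1–2.3. Let $(\sigma_hz)_k=e^{2\pi ikh}z_k$ and $w(t)=1/\{\pi(1+t^2)\}$. Given a detector $F$, the average

$$\tilde F(z)=\int F(\sigma_{t/n}z)\,w(t)\,dt$$

is again a detector, with response $\tilde\Phi(z)=\int\Phi(\sigma_{t/n}z)w(t)dt$. For $a\in C^2([1,2],\mathbb C)$, put $(a\cdot z)_k=a(k/n)z_k$.

**Lemma 2.2.** *There is a universal $C_0$ such that, if $[a]:=C_0\|a\|_{C^2}\le1$, then*

$$\max\{\Phi(a\cdot z),\ \tilde\Phi(a\cdot z)\}\le[a]\,\tilde\Phi(z).$$

*Proof.* Extend $a$ to a $C^2$ function supported in $\{1/2\le|x|\le3\}$ with $a(-x)=\overline{a(x)}$, increasing its norm by at most a universal factor. Then $a(x)=\int b(t)e^{2\pi ixt}dt$ with $b$ real. Two integrations by parts give $|b|\le[a]w/2$ if $C_0$ is large. Since $a\cdot z=\int b(t)\sigma_{t/n}z\,dt$, Jensen's inequality gives

$$\Phi(a\cdot z)\le\int\Phi\Big(\frac{b(t)}{w(t)}\sigma_{t/n}z\Big)w(t)\,dt\le\frac{[a]}2\tilde\Phi(z).$$

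To bound $\tilde\Phi(a\cdot z)$, apply this to $\sigma_{t/n}z$, integrate against $w$, and use $w*w(t)=2/\{\pi(4+t^2)\}\le2w(t)$. □

**Lemma 2.3.** *There are universal constants $c_0\in(0,1/60]$ and $\kappa_0,c,C>0$ with the following property. Suppose that we observe, on the frequencies $1\le k<2^{m+1}$,*

$$U=\sigma_\delta\mu+Z,\qquad V=\sigma_{-\delta}\mu+Z',$$

*where $Z,Z'$ are independent standard Gaussian vectors and $\mu$ is an unknown complex vector. There is a randomized test of the sign of $\delta$, built from $F_0,\dots,F_m$, whose error probability is at most*

$$C\exp\Big(-c\sum_{j\le m}4^{j-m}\,\tilde\Phi_j(\kappa_0\mu^{(j)})^2\Big)\qquad\text{whenever }c_0/8\le2^m|\delta|\le2c_0.$$

*Proof.* By (G3), after replacing $\mu$ by $\mu/\sqrt2$, we may assume that an independent copy $U'$ of $U$ is available.

*One octave.* Fix $j\le m$ and put

$$D(t)=\frac{\sigma_{t/n}U^{(j)}-\sigma_{-t/n}V^{(j)}}{\sqrt2},\qquad S_j=3\int_0^{1/6}\big\{\tilde F_j(D(t))-\tilde F_j(D(-t))\big\}dt.$$

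The statistic $S_j$ is 1-Lipschitz in $(U^{(j)},V^{(j)})$. Let $\eta=n\delta$ and $\chi_t(x)=i\sqrt2\sin(2\pi xt)$. Then $D(t)$ has unit noise and mean $\chi_{t+\eta}\cdot\mu^{(j)}$. The function $\Psi(t)=\tilde\Phi_j(\chi_t\cdot\mu^{(j)})$ is even, so

$$\mathbf ES_j=3\int_0^{1/6}\{\Psi(t+\eta)-\Psi(t-\eta)\}dt=3\int_{-\eta}^{\eta}\{\Psi(1/6+t)-\Psi(t)\}dt.$$

This expression is odd in $\eta$, so it suffices to treat $\delta>0$.

For $|t|\le1/30$ and $x\in[1,2]$, the angle $2\pi x(1/6+t)$ lies in $[4\pi/15,4\pi/5]$. Hence there is a universal $c_1>0$ with $[c_1/\chi_{1/6+t}]\le1$ for these $t$. Next choose $c_0\le1/60$ such that $[\chi_t/c_1]\le1/2$ for $|t|\le2c_0$. Put $b_j=\tilde\Phi_j(c_1\mu^{(j)})$. For $|t|\le\eta$, Lemma 2.2 gives $\Psi(1/6+t)\ge b_j$ and $\Psi(t)\le b_j/2$. Therefore

$$\mathbf ES_j\ge3\eta b_j\ge\tfrac38c_0\,2^{j-m}b_j. \tag{2.1}$$

*Weights.* For a constant $c_2\in(0,1)$ and auxiliary noise $Z''$, let

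$$A_j=\tilde F_j\big(c_2U'^{(j)}+(1-c_2^2)^{1/2}Z''^{(j)}\big)-\mathbf E\tilde F_j(Z^{(j)}).$$

Its mean is $a_j=\tilde\Phi_j(c_2\sigma_\delta\mu^{(j)})$. The functions $x\mapsto e^{\pm2\pi ix\eta}$ have uniformly bounded $C^2$ norms. By Lemma 2.2 we can fix $c_2$, and then $\kappa_0$, such that

$$\tilde\Phi_j(\kappa_0\mu^{(j)})\le a_j\le b_j.$$

*Aggregation.* The test returns the sign of $\Sigma=\sum_{j\le m}2^{j-m}A_j^+S_j$. Write $\langle x,y\rangle_m=\sum_{j\le m}4^{j-m}x_jy_j$. Since $\sum_{j\le m}4^{j-m}\le4/3$, (G1) and Jensen's inequality give $\mathbf E\exp(\frac3{16}\|A-a\|_m^2)\le\sqrt2$. So $\|A-a\|_m\le\|a\|_m/2$ outside an event of probability at most $\sqrt2\exp(-\frac3{64}\|a\|_m^2)$.

When this inequality holds, it also holds for $A^+$, because $a\ge0$. Then $\langle A^+,a\rangle_m\ge\|a\|_m^2/2$ and $\|A^+\|_m\le3\|a\|_m/2$. Given $A$, the statistic $\Sigma$ is $\|A^+\|_m$-Lipschitz in $(U,V)$. By (2.1), its conditional mean is at least $\frac38c_0\langle A^+,a\rangle_m$. Now (G1) gives $\mathbf P(\Sigma\le0\mid A)\le\exp(-c_0^2\|a\|_m^2/128)$. □

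### 2.2 Bisection

Put $h_m=c_02^{-m}$ and $\mathbb G_m=(h_m/4)\mathbb Z$.

**Lemma 2.4.** *Let $\vartheta$ be a real parameter and $v$ a nonnegative sequence. Suppose that for each $m$ and $\tau\in\mathbb G_m$ we have a test of the sign of $\vartheta-\tau$, with error probability at most $Ce^{-2\Lambda_m(v)}$ when*

$$h_m/4\le|\vartheta-\tau|\le2h_m. \tag{2.2}$$

*Let $\tau_0\in\mathbb G_0$ be an estimator and $E_0=\{|\tau_0-\vartheta|\le h_0\}$. From these alone one can build $\hat\vartheta$ with $\mathbf E[(\hat\vartheta-\vartheta)^2\mathbf 1_{E_0}]\le C'R(v)$.*

*Proof.* Given $\tau_m\in\mathbb G_m$, consider the nine points of $\mathbb G_m$ in $[\tau_m-h_m,\tau_m+h_m]$. Let $\tau_{m+1}$ be the smallest one at which the test declares $\vartheta<\tau$, or the largest one if there is none. The sequence converges to some $\hat\vartheta$, with $|\hat\vartheta-\tau_m|\le2h_m$.

At most 17 points of $\mathbb G_m$ satisfy (2.2), and they are deterministic. Call step $m$ correct if none of their tests errs. Suppose that step $m$ is correct and $|\tau_m-\vartheta|\le h_m$. Then $\tau_{m+1}>\vartheta-h_m/4$. Also $\tau_{m+1}<\vartheta+h_m/2$, since otherwise the preceding grid point would have declared $\vartheta<\tau$. Thus $|\tau_{m+1}-\vartheta|\le h_{m+1}$.

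On $E_0$, therefore, $|\hat\vartheta-\vartheta|\le3h_m$ if $m$ is the first incorrect step, and $\hat\vartheta=\vartheta$ if there is none. The expectation is at most a constant times

$$\sum_m4^{-m}e^{-2\Lambda_m(v)}\le\sum_m4^{-m}\min\{1,4^mR(v)\}^2\le3R(v).\qquad\square$$

### 2.3 Proof of Proposition 2.1

#### 2.3.1 Center of symmetry

Take $\vartheta=\theta$. We have $y_k=e^{-2\pi ik\theta}f_k+\varepsilon\zeta_k$ with independent standard complex $\zeta_k$. For a grid point $\tau$, split $\sigma_\tau y/\varepsilon$ and conjugate the second copy. Since the $f_k$ are real, this gives the setting of Lemma 2.3, with $\delta=\tau-\theta$ and $\mu_k=f_k/(\sqrt2\varepsilon)$. Lemma 2.2 with a constant multiplier gives $\tilde\Phi_j(\kappa_0\mu^{(j)})\ge\phi_j$ if $\kappa$ is small. So Lemma 2.4 applies with $v=c\phi^2$.

To start the bisection, let $\tilde\theta$ minimize $|\operatorname{Im}(e^{2\pi i\tau}y_1)|$ over $\Theta$, and round it to $\mathbb G_0$. We have $|f_1\sin2\pi(\tilde\theta-\theta)|\le2\varepsilon|\zeta_1|$ and $|\tilde\theta-\theta|\le2\theta_0<1/2$. Hence

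$$\mathbf P(E_0^c)\le e^{-cf_1^2/\varepsilon^2}\le e^{-c\phi_0^2}\le R(c\phi^2).$$

The projection of $\hat\vartheta$ on $\Theta$ has the required risk.

#### 2.3.2 Period

Put $\omega=1/\theta$ and $\vartheta=T\omega/4$. For a grid point $\tau$, let $\nu=4\tau/T$ and $H=\lfloor T\nu/2\rfloor/\nu$. Under (2.2) we have $\nu=\omega+O(1/T)$, so $T/4\le H\le T/2$. At points with $T\nu<4$ the test may be defined arbitrarily. For $1\le k<2^{m+1}$ set

$$U_k=\sqrt{2/H}\int_0^He^{-2\pi ik\nu t}dX(t),\qquad V_k=\sqrt{2/H}\int_{-H}^0e^{-2\pi ik\nu t}dX(t).$$

Since $H\nu$ is an integer, the noise in $(U,V)$ is exactly standard Gaussian.

Write $f(x)=\sum_{l\in\mathbb Z}\hat f_le^{2\pi ilx}$ and $\operatorname{sinc}x=\sin(x)/x$. The term $l=k$ contributes $e^{2\pi ik\delta}\mu_k$ to the mean of $U_k$ and $e^{-2\pi ik\delta}\mu_k$ to that of $V_k$, where

$$\delta=\frac{H(\omega-\nu)}2=\frac{2H}T(\vartheta-\tau),\qquad\mu_k=\sqrt H\,f_k\operatorname{sinc}(2\pi k\delta).$$

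By (2.2), $c_0/8\le2^m|\delta|\le2c_0$. The other terms contribute to $U_k$

$$\frac{\sqrt{2/H}}{2\pi i\omega}\sum_{l\ne k}\frac{\hat f_l\,(e^{2\pi il\omega H}-1)}{l-k\nu/\omega}.$$

Here $|k\nu/\omega-k|\le16c_0\theta_+/T\le1/2$, so $(l-k\nu/\omega)^{-1}$ differs from $(l-k)^{-1}$ by at most $(l-k)^{-2}$. By Hilbert's inequality, the matrix $((l-k)^{-1})_{l\neq k}$ has norm at most $\pi$ on $\ell^2$. The difference has norm at most $\pi^2/3$, by summing rows and columns. The vector of these contributions therefore has norm $O(T^{-1/2})$, uniformly in $m$. The same holds for $V$.

By (G2), the bound of Lemma 2.3 remains valid with other constants. For $j\le m$, the functions $x\mapsto\sqrt{T/H}/\operatorname{sinc}(2\pi x2^j\delta)$ are uniformly bounded in $C^2[1,2]$. Lemma 2.2 again gives $\tilde\Phi_j(\kappa_0\mu^{(j)})\ge\phi_j$ for small $\kappa$, and Lemma 2.4 applies with $v=c\phi^2$.

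Start from the point of $\mathbb G_0$ nearest to $T\tilde\omega/4$, with $\tilde\omega$ from Lemma 4.1. Let $1/\hat\theta$ be the projection of $4\hat\vartheta/T$ on $[1/\theta_+,1/\theta_-]$, so that $T|\hat\theta-\theta|\le4\theta_+^2|\hat\vartheta-\vartheta|$. The event $E_0^c$ adds at most $CT^2e^{-cT}$ to the risk. Since $\phi_0^2\le L^2T$, this is at most $CR(c'\phi^2)$. □

### 2.4 Proof of Theorem 1.1

**Lemma 2.5.** *On each octave there is a detector such that $\Phi(40z)\ge\psi_{j,s}(Q(z,s))^{1/2}-4$ for all $z$ and $s$.*

*Proof.* Let $J_1z=z$, viewed as a function on $I_j$ with counting measure. Let $J_2z(t)=n^{-1/2}\sum_kz_ke^{2\pi ikt}$ on $[0,1]$, with the measure $n\,dt$. Both maps are isometries into $L^2$ of a space of mass $n$, and each value of $J_iZ$ is a standard complex Gaussian $\zeta$. Moreover, $Q(z,s)$ is the largest integral of $|J_iz|^2$ over a set of mass at most $s$, for $i=1,2$.

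For integers $l\ge0$ define

$$G_{i,l}(z)=\big\|(|J_iz|-\sqrt{2l})_+\big\|_{L^2},\qquad\varrho_l(a)=\mathbf E(|a+\zeta|-\sqrt{2l})_+^2,\qquad v_l=n\varrho_l(0).$$

Since $\mathbf P(|\zeta|>r)=e^{-r^2/2}$, we have $\varrho_l(0)\le2e^{-l}$. The function $G_{i,l}$ is the distance from $J_iz$ to a centered ball of $L^\infty$, so it is a detector. Hence so is

$$F(z)=\sup_{i,l}\big(G_{i,l}(z)-\sqrt{v_l}-2\sqrt l\big)_+.$$

As $\mathbf EG_{i,l}(Z)\le\sqrt{v_l}$, (G1) gives

$$\mathbf EF(Z)\le2\sum_{l\ge0}\int_0^\infty e^{-(r+2\sqrt l)^2/2}dr\le\frac{\sqrt{2\pi}}{1-e^{-2}}<3.$$

The function $\varrho_l$ is convex and even, so $\varrho_l(a)\ge\varrho_l(0)$. If $|a|^2\ge8l$, we even have $\varrho_l(a)\ge\varrho_l(0)+|a|^2/8$. This is clear for $l=0$. For $l\ge1$, Jensen's inequality gives $\varrho_l(a)\ge|a|^2/4$, while $\varrho_l(0)\le1\le|a|^2/8$.

Now put $q=Q(z,s)$, $u=\psi_{j,s}(q)$, $x=q/s$ and $l=\lfloor2x\rfloor$. We may assume $u\ge1$. Choose $i$ and a set attaining $Q(z,s)$. On this set $J_i(40z)$ has energy $1600q$, of which at most $8ls\le16q$ comes from points where $|J_i(40z)|^2<8l$. Thus, with $p=128q$,

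$$\mathbf EG_{i,l}(40z+Z)^2\ge v_l+p.$$

Using the variance bound in (G1), we obtain

$$\Phi(40z)\ge\sqrt{v_l+p}-\sqrt{v_l}-2\sqrt{2x}-4.$$

We have $v_l\le2e\,ne^{-2x}$, $q\ge\max(u,x)$ and $q^2e^{2x}/n\ge ue^x\ge\max(u,x)$. Therefore

$$\big(\sqrt{v_l+p}-\sqrt{v_l}\big)^2\ge\tfrac18\min(p,\ p^2/v_l)\ge16\max(u,x).$$

The lemma follows, since $2\sqrt2<3$. □

Use these detectors in Proposition 2.1. Then $\phi_j^2\ge\frac12u_j(f,40\varepsilon/\kappa)-16$. Subtracting a constant from each term of a sequence changes every $\Lambda_m$ by at most $4/3$ of that constant. So the risk is at most $CR(c\,u(f,40\varepsilon/\kappa))$, and (1.6) absorbs the factor $c$ into the noise level. □

### 2.5 The upper bound in Theorem 1.3

Let $f\in S_\alpha^d(M)$ and $q_j=Q(f^{(j)},s_j)/(C\varepsilon)^2$, with $C$ from Theorem 1.1. If $\varepsilon'$ is a large enough constant multiple of $\varepsilon$, then $e_j=\varepsilon'^{-2}4^{-j\alpha}$ satisfies

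$$\sum_{j\le m}4^j(q_j-2e_j)\ge0\qquad\text{for all }m.$$

Put $v_j=\psi_{j,s_j}(e_j)$ and $\lambda_j=v_j/e_j$. By the monotonicity noted after (1.5), $\lambda_j$ is nonincreasing and $\psi_{j,s_j}(q)\ge\lambda_j(q-e_j)$ for all $q\ge0$. Summation by parts gives

$$\sum_{j\le m}4^ju_j(f,C\varepsilon)\ge\sum_{j\le m}4^j\lambda_j(q_j-e_j)\ge\sum_{j\le m}4^jv_j.$$

Hence $R(u(f,C\varepsilon))\le R(v)$. We conclude by Lemma 4.2, since multiplying $\varepsilon$ by a constant changes $r_{\alpha,d}$ by a bounded factor. □

### 2.6 The upper bound in Theorem 1.5

The testing problems that define $t_j$ have saddle points, by the minimax theorem. Indeed, tests form a weak\* compact convex set, priors on a compact set form a weakly compact convex set, and the risk is affine and continuous in each argument.

Fix $j$. Let $\mathcal A=\kappa\mathcal A_j/\varepsilon$ and $\beta=\exp\{-t_j(\sqrt2\varepsilon/\kappa)\}$. Thus $\beta$ is the minimax sum of errors for detecting $\mathcal A$ in noise $\sqrt2\xi$. If $\beta>1/100$, take $F_j=0$.

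Otherwise, take a saddle point. The likelihood ratio of its prior is convex, real analytic and not constant. So its test accepts, up to a null set, exactly on the convex set $D$ where this ratio is at most 1. This convexity goes back to Birnbaum [2]. With $\mathsf N$ the standard normal distribution function, define

$$F(x)=\mathsf N^{-1}\big(\mathbf P(x+\xi\notin D)\big).$$

By the Neyman–Pearson lemma $F$ is 1-Lipschitz, a fact familiar from randomized smoothing [7]. It is convex by Ehrhard's inequality [11]: for the standard Gaussian measure $\gamma$, convex sets $D_0,D_1$ and $0\le\lambda\le1$,

$$\mathsf N^{-1}\big(\gamma((1-\lambda)D_0+\lambda D_1)\big)\ge(1-\lambda)\mathsf N^{-1}(\gamma(D_0))+\lambda\mathsf N^{-1}(\gamma(D_1)).$$

The error bounds of the test read $\mathbf E\,\mathsf N(F(\xi))\le\beta$ and $\mathbf E\,\mathsf N(-F(a+\xi))\le\beta$ for $a\in\mathcal A$. So the medians of $F(\xi)$ and $-F(a+\xi)$ are at most $\mathsf N^{-1}(2\beta)$. By (G1),

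$$\mathbf EF(a+\xi)-\mathbf EF(\xi)\ge2|\mathsf N^{-1}(2\beta)|-2\ge c\sqrt{\log(1/\beta)}.$$

Since $\mathcal A=-\mathcal A$, the even part of $F$ satisfies the same bound. Take it as $F_j$, composed with the real part in the translation model. In all cases $\phi_j^2\ge c\,t_j(\sqrt2\varepsilon/\kappa)-C$ on $\mathcal G$, and Proposition 2.1 applies. □

## 3 Proofs: lower bounds

Let $K$ denote the Kullback–Leibler divergence, $\mathcal W_2$ the quadratic Wasserstein distance and $\mathcal L(\cdot)$ the law of a random vector. Talagrand's inequality [18] states that $\mathcal W_2^2(P,\gamma)\le2K(P,\gamma)$ for every probability measure $P$ on a Euclidean space. For a bounded random vector $z$ in $\mathbb H_j$ and an independent $\xi\sim\gamma$, put

$$\Delta(z)=\mathcal W_2^2\big(\mathcal L(z+\xi),\gamma\big).$$

### 3.1 A bound for arbitrary priors

**Proposition 3.1.** *Let $f$ be a random element of a class $\mathcal C$, with deterministic mean value, independent octaves and $\sum_j\operatorname{ess\,sup}\|f^{(j)}\|^2<\infty$. Put $\Delta_j=\Delta(\sqrt8f^{(j)}/\varepsilon)$. In both models, for every estimator $\tilde\theta$ and every $m\ge0$,*

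$$\sup_{g\in\mathcal C}\mathcal E_\varepsilon(\tilde\theta,g)\ge c\,4^{-m}\exp\Big(-C\sum_j\min(1,4^{j-m})\,\Delta_j\Big).$$

*In the translation model one may omit each $j>m$ for which $f^{(j)}$ is a pure tone with a uniformly random sign.*

*Proof.* We subtract the known mean value and rescale to unit noise. Let $\mathbb H=\bigoplus_{j\le J}\mathbb H_j$ and $\mu=(f^{(j)}/\varepsilon)_{j\le J}$. Choose $J$ so large that the discarded part of the drift has norm at most $1/2$, for all $\theta$ and almost all $f$.

*Two isometries.* For a linear isometry $A$ from $\mathbb H$ into $L^2$ of the observation interval, let $P_A$ be the law of the observation with random drift $A\mu$. Its log-density with respect to Wiener measure is $\ell$ evaluated at $A^*$ of the data, where

$$\ell(x)=\log\mathbf E\exp\big(\langle x,\mu\rangle-\|\mu\|^2/2\big).$$

The function $\ell$ is convex, and $\nabla\ell(\mu+\xi)=\bar\mu:=\mathbf E[\mu\mid\mu+\xi]$. For a second isometry $A'$, convexity and conditioning on $\mu+\xi$ give

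$$\begin{aligned}K(P_A,P_{A'})&=\mathbf E\ell(\mu+\xi)-\mathbf E\ell(A'^*A\mu+\xi)\\&\le\mathbf E\langle\bar\mu,(I-A'^*A)\mu\rangle=\tfrac12\mathbf E\|(A-A')\bar\mu\|^2.\end{aligned} \tag{3.1}$$

*The posterior mean.* We claim that

$$\mathbf E\|\bar\mu^{(j)}\|^2\le\Delta_j/2. \tag{3.2}$$

By independence of the octaves, we may argue as if there were only one. Then

$$\mathbf E\|\bar\mu\|^2=\mathbf E\langle\nabla\ell(\mu+\xi),\mu\rangle\le\mathbf E\ell(2\mu+\xi)-\mathbf E\ell(\mu+\xi)\le K\big(\mathcal L(2\mu+\xi),\gamma\big).$$

The last step uses $\mathbf E\ell(\mu+\xi)\ge0$, and Gibbs' inequality with $\int e^\ell d\gamma=1$. This is a crude form of the relation between information and estimation in [13].

Now couple $z\sim\mathcal L(\sqrt8\mu+\xi)$ optimally with $z'\sim\gamma$, and let $\xi'\sim\gamma$ be independent of both. The vectors $(z+\xi')/\sqrt2$ and $(z'+\xi')/\sqrt2$ have laws $\mathcal L(2\mu+\xi)$ and $\gamma$. By joint convexity, the divergence between these laws is at most $\mathbf E\|z-z'\|^2/2$. This proves (3.2).

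For $v\in\mathbb H$, let $g_v(t)=\sqrt2\operatorname{Re}\sum_kv_ke^{2\pi ikt}$.

*Translation.* Take $\theta=2^{-m-3}=-\theta'$, $Av=g_v(\cdot-\theta)$ and $A'v=g_v(\cdot-\theta')$. Then

$$\|(A-A')v\|^2=\sum_k4\sin^2(\pi k2^{-m-2})\,v_k^2\le C\sum_j\min(1,4^{j-m})\|v^{(j)}\|^2.$$

For $k=2^j$ with $j>m$, the two phases differ by a multiple of $\pi$. An octave consisting of such a tone with a random sign thus produces the same law under $\theta$ and $\theta'$. The divergence is additive over octaves, so these octaves can be removed before applying (3.1).

*Period.* Take $\omega=1/\theta_+$, $\omega'=\omega+2^{-m}/T$, $\theta=1/\omega$ and $\theta'=1/\omega'$. Then $T|\theta-\theta'|\ge c2^{-m}$. Let $B_\nu v=T^{-1/2}g_v(\nu\,\cdot)$ for $\nu\in[\omega,\omega']$. The window contains $T\nu+O(1)$ full periods, so $\|B_\nu^*B_\nu-I\|=O(1/T)$. Hence the isometry $B_\nu(B_\nu^*B_\nu)^{-1/2}$ is within $O(1/T)$ of $B_\nu$. Let $A,A'$ be these isometries for $\nu=\omega,\omega'$.

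For the octaves $j\le m$ we use $\|\partial_\nu B_\nu v\|\le CT\|(kv_k)_k\|$, and for the others the triangle inequality. Since $\|\bar\mu\|\le L\sqrt T$, this gives

$$\|(A-A')\bar\mu\|^2\le C\sum_j\min(1,4^{j-m})\|\bar\mu^{(j)}\|^2+C/T.$$

*Conclusion.* In both models, (3.1) and (3.2) give

$$K(P_A,P_{A'})\le\mathcal K:=C+C\sum_j\min(1,4^{j-m})\Delta_j.$$

Let $E$ be the event that $\tilde\theta$ is closer to $\theta'$ than to $\theta$. The Bretagnolle–Huber inequality [19, Lemma 2.6] gives $P_A(E)+P_{A'}(E^c)\ge e^{-\mathcal K}/2$. The true drifts are within distance 1 of $A\mu$ and $A'\mu$. By (G2) and Jensen's inequality, under one of the two true mixtures the error is at least $|\theta-\theta'|/2$ with probability at least $e^{-2\mathcal K}/64$. □

### 3.2 Proof of Theorem 1.2

**Lemma 3.2.** *Let $n=2^j$ and let $z\in\mathbb R^n$ satisfy $z_1^2\ge\dots\ge z_n^2$. Put $q(s)=\sum_{i\le s}z_i^2$ and $u=\max_s\psi_{j,s}(2q(s))$. If $\Pi$ is a uniformly random signed permutation, then $\Delta(\Pi z)\le Cu$.*

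*Proof.* Let $s^*$ be the largest $s\in\{0,\dots,n\}$ with $q(s)\le u$. Let $z'$ be $z$ with its first $s^*$ coordinates set to zero, so that $\|z-z'\|^2\le u$. By the triangle inequality for $\mathcal W_2$ and Talagrand's inequality, it suffices to prove $K(\mathcal L(\Pi z'+\xi),\gamma)\le Cu$.

For $s>s^*$, the definition of $u$ gives $4q(s)^2\le2q(s)^2+une^{-2q(s)/s}$. Hence $q(s)\le\sqrt{un}\,e^{-q(s)/s}$. For $l=0,1,\dots$, consider the group of indices $i>s^*$ with $l\le z_i^2<l+1$. If its last index is $s$, then $q(s)\ge ls$, so its energy is at most $\sqrt{un}\,e^{-l}$. Summing over $l$ gives

$$\sum_iz_i'^2e^{z_i'^2/2}\le5\sqrt{un}.$$

Put $\Gamma_{ik}=\cosh(z_i'z_k')-1$. Since $\cosh(xy)-1\le\frac12x^2y^2e^{(x^2+y^2)/2}$, we have $\sum_{i,k}\Gamma_{ik}\le13un$.

Let $\varpi$ be a uniform permutation. The second moment under $\gamma$ of the likelihood ratio is

$$\mathbf E\prod_i(1+\Gamma_{i,\varpi(i)})\le\sum_{r=0}^n\frac{(n-r)!}{n!}\,\frac{(\sum_{i,k}\Gamma_{ik})^r}{r!}\le\exp(13e\,u).$$

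Here we expanded the product and used $n!/(n-r)!\ge(n/e)^r$. The divergence is at most the logarithm of this second moment. □

Fix $f$ and $m$. For $j\le m$, let $Q_1(s),Q_2(s)$ be the two quantities in (1.4) for $z=f^{(j)}$. As integrals of decreasing rearrangements, they are nondecreasing and concave in $s$. They vanish at $0$ and equal $\|f^{(j)}\|^2$ at $n$. The function $\bar Q=\min(Q_1+Q_2,\|f^{(j)}\|^2)$ has the same properties, and

$$Q(f^{(j)},s)\le\bar Q(s)\le2Q(f^{(j)},s).$$

Let $g^{(j)}$ be a random signed permutation of the vector with entries $\{\bar Q(i)-\bar Q(i-1)\}^{1/2}$. For $j>m$, let $g^{(j)}$ be a pure tone of norm $\|f^{(j)}\|$ with a random sign. Take the octaves independent, and give $g$ the mean value of $f$.

Then $g\in\mathcal M(f)$. For $j\le m$, Lemma 3.2 applies with $2q(s)=16\bar Q(s)/\varepsilon^2$ and gives $\Delta_j\le Cu_j(f,\varepsilon/6)$. By Proposition 3.1, the minimax risk is at least

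$$c\,4^{-m}\exp\{-C\Lambda_m(u(f,\varepsilon/6))\}.$$

Apply (1.6) and take the supremum over $m$. □

### 3.3 The lower bound in Theorem 1.3, and Proposition 1.4

Let $M_1=\max(M,\rho^2)$. Independently for each $j$, let $f^{(j)}$ be a random signed permutation of a real vector with $s_j$ equal nonzero entries and squared norm $M_14^{-j\alpha}$. With mean value zero, $f$ belongs to $S_\alpha^d(M)$.

For this vector, the maximum in Lemma 3.2 is attained at $s=s_j$. So $\Delta_j\le Cv_j$, where $v$ is the sequence of Lemma 4.2 at noise level $\varepsilon/(4\sqrt{M_1})$. In the period model the imaginary parts are pure noise and do not increase $\Delta_j$. Proposition 3.1 with $m=m^*$ gives the bound $c\,r_{\alpha,d}^2$. □

For Proposition 1.4, note that the law of $(y_k^2)$ does not depend on the signs of the $f_k$. Neither, then, does the risk of $\tilde\theta$. Give the $f_k$ independent uniform signs and put $z_k=\sqrt8f_k/\varepsilon$. The second moment of the likelihood ratio on octave $j$ is $\prod_{k\in I_j}\cosh(z_k^2)$. Talagrand's inequality therefore gives

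$$\Delta_j\le2\sum_{k\in I_j}\min(z_k^2,z_k^4)\le C\min(e_j,\ 2^{-j}e_j^2),\qquad e_j=\varepsilon^{-2}4^{-j\alpha}.$$

This is at most $C\psi_{j,2^j}(e_j)$. Apply Proposition 3.1, and Lemma 4.2 with $d=1$. □

### 3.4 The lower bound in Theorem 1.5

Fix $j$ and put $t=t_j(\varepsilon/\sqrt8)$. Let $\pi$ be a least favorable prior for detecting $\sqrt8\mathcal A_j/\varepsilon$ in unit noise. Write $p_0$ for the standard Gaussian density and $p_\pi$ for the mixture density, so that $\int\min(p_0,p_\pi)=e^{-t}$. Let $(a,x)$ have law

$$e^t\min\{1,\ p_0(x)/p_\pi(x)\}\,p_0(x-a)\,\pi(da)\,dx.$$

Its density with respect to $p_0(x-a)\pi(da)dx$ is at most $e^t$. The chain rule gives $\mathbf EK(\mathcal L(x-a\mid a),\gamma)\le t$. The density of $x$ is at most $e^tp_0$, so also $K(\mathcal L(x),\gamma)\le t$.

Applying Talagrand's inequality conditionally on $a$, we get $\mathcal W_2^2(\mathcal L(a+\xi),\mathcal L(x))\le2t$. Applying it to $x$, we get $\mathcal W_2^2(\mathcal L(x),\gamma)\le2t$. Hence $\Delta(a)\le8t$.

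Use $f^{(j)}=\varepsilon a/\sqrt8\in\mathcal A_j$, independently over $j$, in Proposition 3.1. This proves the first lower bound. The constants can be merged into a single $C$ because $t_j$ is nonincreasing in $\varepsilon$. For the last assertion of the theorem, replace the octaves $j>m$ by pure tones with random signs. □

## 4 Appendix: technical lemmas

### 4.1 A preliminary estimator of the frequency

**Lemma 4.1.** *In the period model there is an estimator $\tilde\omega$ of $\omega=1/\theta$, using only $\Theta$ and $\rho$, such that $\mathbf P(T|\tilde\omega-\omega|>c_0)\le e^{-cT}$.*

*Proof.* Let $P(\nu)=\sqrt2\,T^{-1}\int_{-T/2}^{T/2}e^{-2\pi i\nu t}dX(t)$. Its mean is $\sqrt2\sum_l\hat f_l\operatorname{sinc}(\pi T(l\omega-\nu))$. For $\nu\in[1/\theta_+,3\omega/2]$ and $l\ne1$, we have $|l\omega-\nu|\ge c(1+|l|)$. By the Cauchy–Schwarz inequality, the terms $l\ne1$ sum to $O(1/T)$.

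The noise in $P$ is a Gaussian process with variance $O(1/T)$, and it is Lipschitz in quadratic mean with constant $O(\sqrt T)$. By Dudley's entropy bound, its supremum over $[0,2/\theta_-]$ has mean $O(\sqrt{\log T/T})$. Fix $b\in(0,\rho/4]$. By Gaussian concentration, outside an event of probability $e^{-cT}$,

$$|P(\nu)-f_1\operatorname{sinc}(\pi T(\omega-\nu))|\le b\qquad\text{for all }\nu\in[1/\theta_+,3\omega/2]. \tag{4.1}$$

Let $\nu_1$ be the smallest $\nu\in[1/\theta_+,1/\theta_-]$ with $|P(\nu)|\ge\rho/2$, or $1/\theta_-$ if there is none. Let $\tilde\omega$ maximize $|P|$ on $[\nu_1,3\nu_1/2]$.

Under (4.1), $\nu_1\le\omega$ and $L|\operatorname{sinc}(\pi T(\omega-\nu_1))|\ge\rho/4$. So $\omega-\nu_1=O(1/T)$, and $\omega\in[\nu_1,3\nu_1/2]$. Comparing $|P(\tilde\omega)|$ with $|P(\omega)|$ gives $|\operatorname{sinc}(\pi T(\omega-\tilde\omega))|\ge1-2b/\rho$. For $b$ small enough, this forces $T|\tilde\omega-\omega|\le c_0$. □

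### 4.2 Computation of the rates

**Lemma 4.2.** *Let $e_j=\varepsilon^{-2}4^{-j\alpha}$, $v_j=\psi_{j,s_j}(e_j)$ and $m^*=\lceil\log_2(1/r_{\alpha,d})\rceil$. For small $\varepsilon$,*

$$\Lambda_{m^*}(v)\asymp1,\qquad\sum_{j>m^*}v_j\le C,\qquad R(v)\le C\,r_{\alpha,d}^2.$$

*Proof.* We first reduce to the first claim. We have $v_{j+1}\le4^{-\alpha}v_j$ and $v_m\le\Lambda_m$, so the first claim implies the second. Moreover,

$$\Lambda_{m+p}\le4^{-p}\Lambda_m\sum_{i=0}^p4^{i(1-\alpha)}\le C4^{-\alpha p}\Lambda_m.$$

Thus the first claim gives $\Lambda_{m^*-p}\ge c4^{\alpha p}$, which implies the third.

Put $H=2^{m^*}$. It remains to show that $\Sigma:=\sum_{j\le m^*}4^jv_j\asymp H^2$. With $x_j=e_j/s_j$,

$$v_j\asymp\min(e_j,\ 2^{-j}e_j^2e^{x_j})\ \ge\ v_j^0:=\min(e_j,\ 2^{-j}e_j^2).$$

Let $N=\varepsilon^{-2/(1+2\alpha)}\le H$. Then

$$\Sigma^0:=\sum_{j\le m^*}4^jv^0_j\asymp N^3+\varepsilon^{-4}\sum_{N<2^j\le H}2^{j(1-4\alpha)}.$$

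This is of order $r_{\alpha,1}^{-2}$ if $\alpha\ge1/4$, and of order $H^2(Hr_{\alpha,1})^{-1-4\alpha}$ if $\alpha<1/4$. So $\Sigma^0\lesssim H^2$ always, and $\Sigma^0\asymp H^2$ when $r_{\alpha,d}=r_{\alpha,1}$. If $d=1$, then $v_j\asymp v_j^0$ and we are done.

Let $d<1$. Put $N_d=(\varepsilon^2l_\varepsilon)^{-1/(2\alpha+d)}$ and $\bar r=\varepsilon N_d^{\alpha-1}$. Then $r_{\alpha,d}=\min(r_{\alpha,1},\bar r)$, $N_d\le1/\bar r\le H$ and $x_j\asymp l_\varepsilon(N_d2^{-j})^{2\alpha+d}$. Fix a large $C_1$ and divide the indices into three groups.

- The indices with $2^j\le C_1N_d$ contribute $\asymp\bar r^{-2}$ to $\Sigma$. The upper bound follows from $v_j\le e_j$. For the lower bound, if $2^j\le cN_d$ with $c$ small, then $x_j\ge j+1$ and $v_j\asymp e_j$.
- The remaining indices with $x_j\le1$ contribute $O(\Sigma^0)$.
- For all other indices, $2^j\lesssim N_dl_\varepsilon^{1/(2\alpha+d)}$. If $C_1$ is large, also $x_je^{x_j}\le N_d^{(1-d)/2}$. Then $v_j\le e_jx_je^{x_j}s_j2^{-j}\le2e_jN_d^{-(1-d)/2}$, and these indices contribute $o(\bar r^{-2})$.

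Hence $\Sigma\asymp\Sigma^0+\bar r^{-2}\asymp H^2$. □

### 4.3 Jumps and cusps

**Lemma 4.3.** *Let $0<\alpha<1$ and $\beta=\alpha-1/2$. Put $\chi(h)=\operatorname{sign}h$ if $\beta=0$, and $\chi(h)=|h|^\beta$ otherwise. Suppose that $f\in\mathcal F(\rho,L)$ satisfies*

$$f(t_0+h)=b_0+b\chi(h)+o(|h|^\beta)\qquad(h\to0)$$

*for some $t_0$, $b_0$ and $b\ne0$. Then $f\in S_\alpha^0(M)$ for some $M>0$.*

*Proof.* Take a smooth nonzero $a\ge0$ supported in $(1,2)$, and let $\varphi(x)=\int a(y)e^{-2\pi ixy}dy$. This is a Schwartz function with integral zero. Put $G(t)=\sum_{k\in I_j}f_ke^{2\pi ikt}$. As $n=2^j\to\infty$,

$$\int G(t_0+x/n)\varphi(x)dx=\sqrt2\int f(t_0+x/n)\varphi(x)dx=\sqrt2\,bn^{-\beta}\Big(\int\chi\varphi+o(1)\Big).$$

On $(0,\infty)$, the Fourier transform of $\chi$ is a nonzero multiple of $y^{-1-\beta}$. So $\int\chi\varphi\ne0$, and $\|G\|_\infty\ge cn^{-\beta}$ for large $j$.

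By Bernstein's inequality, $\|G'\|_\infty\le4\pi n\|G\|_\infty$. Thus $|G|\ge\|G\|_\infty/2$ on an interval of length $1/(4\pi n)$, and $Q(f^{(j)},1)\ge c4^{-j\alpha}$ for large $j$. The finitely many remaining values of $m$ in the definition of $S_\alpha^0(M)$ are covered by $|f_1|\ge\rho$. □

## References

[1] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606, 2002.

[2] A. Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.*, 26:21–36, 1955.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] I. Castillo. Semi-parametric second-order efficient estimation of the period of a signal. *Bernoulli*, 13:910–932, 2007.

[5] I. Castillo and E. Cator. Semiparametric Gaussian white noise models in the non-regular case. Manuscript, December 2007.

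[6] I. Castillo and E. Cator. Semiparametric shift estimation based on the cumulated periodogram for non-regular functions. *Electron. J. Stat.*, 5, 2011. doi:10.1214/11-EJS599.

[7] J. Cohen, E. Rosenfeld and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *Proceedings of ICML*, 2019.

[8] A. Dalalyan. Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. *Math. Methods Statist.*, 16:42–62, 2007.

[9] A. Dalalyan, G. Golubev and A. Tsybakov. Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.*, 34:169–201, 2006.

[10] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32:962–994, 2004.

[11] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53:281–301, 1983.

[12] G. K. Golubev. Estimating the period of a signal of unknown shape corrupted by white noise. *Problems Inform. Transmission*, 24:288–299, 1988.

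[13] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51:1261–1282, 2005.

[14] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[15] A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

[16] P. Serra. A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821, 2026.

[17] V. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24:2477–2498, 1996.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6:587–600, 1996.

[19] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
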